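# The critical dimension for well-posedness of Minty type vector variational inequalities with an outer map

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung's vector quasivariational inequalities of the Minty type contain a continuous map $Q$ which is applied to the values of the operator. We ask for which $Q$ convexity of the data guarantees well-posedness. We work in finite dimensions, with $n\ge 2$ variables, $m$ criteria and the kernel $y-x$. Call $Q$ admissible if the problem is well-posed in the generalized sense for every strongly convex gradient on every polytope. It suffices that $Q$ have a veto, that is, a single affine scalarization which is negative in every descent direction of $Q$. We prove that every admissible map has a veto if and only if $n\ge\max\{3,m(m+1)\}$. This holds for every closed convex pointed ordering cone with nonempty interior. When uniqueness of the solution is also required, there is no such threshold, and we describe the corresponding maps $Q$ for all $n\ge2$.

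**MSC:** 49J40; 49K40; 90C29; 90C31

**Keywords:** Minty vector variational inequality; well-posedness; well-posedness in the generalized sense; scalarization; critical dimension

## 1 Introduction and preliminaries

Vector variational inequalities and their Minty form go back to Giannessi [1, 2]. Fang and Huang [3] examined their parametric well-posedness. Hung [4] treated set-valued quasivariational problems governed by the relation
$$\langle Q(z),\eta(y,x,\lambda)\rangle\not<0,\qquad z\in T(y,\gamma),$$
where $Q$ is an arbitrary continuous self-map of a space of linear operators. The existence of solutions is a standing hypothesis in [4].

For Minty problems this hypothesis is restrictive. John [5] showed that a scalar Minty problem is solvable on all compact convex subsets of its domain exactly when its operator is properly quasimonotone; see also [6]. If $Q$ is the identity and $\eta(y,x,\lambda)=y-x$, monotonicity of $T$ provides solutions. We keep this kernel and ask which other maps $Q$ can be used.

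One construction is evident: make $Q$ obey a fixed affine scalarization, and solve the scalar problem. Our main result determines exactly the dimensions in which this construction gives every map that works for all strongly convex gradients. For instance, with two criteria there are other such maps for $2\le n\le5$ and none for $n\ge6$.

The nearest analogues we know are in social choice. Nakamura [7] related nonemptiness of the core to the presence of vetoers, and Greenberg [8] and Saari [9] found critical dimensions for the cores of quota rules. Those rules have a given finite set of voters, whereas here the scalarization must be recovered from an arbitrary continuous map. Our result on uniqueness, and the additivity argument behind it, resemble Roberts' theorem on affine maximizers [10].

Let $X$ and $Y$ be real normed spaces of finite dimensions $n\ge2$ and $m\ge1$. Let $C\subset Y$ be a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$ and dual cone $C^*$. We write $u\le v$ for $v-u\in C$ and $u<v$ for $v-u\in\operatorname{int}C$. Put $L=L(X,Y)$. For $z\in L$, $x\in X$ and $\xi\in Y^*$, we write $zx=\langle z,x\rangle$ and $\xi z=\xi\circ z\in X^*$. Throughout, $Q:L\to L$ is continuous, and
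$$U=\{z\in L: Q(z)d<0\text{ for some }d\in X\}.$$
This set is open.

Let $A\subset X$, let $\Gamma$ be a metric space, and let $K:A\times\Gamma\to2^A$ and $T:A\times\Gamma\to2^L$ have nonempty values. We use the weak and strong problems of [4] with $K_1=K_2=K$.

(MQVIP) Find $x\in K(x,\gamma)$ such that, for each $y\in K(x,\gamma)$,
$$Q(z)(y-x)\not<0$$
holds for some $z\in T(y,\gamma)$ (weak problem), or for all $z\in T(y,\gamma)$ (strong problem).

**Definition 1.1** ([4]) Let $\gamma_r\to\gamma_0$. A sequence $x_r\in K(x_r,\gamma_r)$ is *approximating* if it satisfies the above requirement at $\gamma_r$ with the relation $Q(z)(y-x_r)+\varepsilon_r\not<0$, for some $\varepsilon_r\to0$ in $\operatorname{int}C$. The problem is *well-posed in the generalized sense* at $\gamma_0$ if it has a solution at $\gamma_0$ and every approximating sequence has a subsequence converging to such a solution. It is *well-posed* if, in addition, the solution is unique.

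Let $\mathrm M(T,K)$ denote the case of a fixed nonempty compact convex set $K$ and a continuous single-valued $T:K\to L$. We say that $y\in K$ *excludes* $x$ if $Q(T(y))(y-x)<0$. Cluster points of approximating sequences are then solutions. Hence the two kinds of well-posedness of $\mathrm M(T,K)$ amount to solvability and unique solvability.

**Definition 1.2** A set-valued operator is *monotone* if $(z-z')(y-y')\ge0$ for all $(y,z)$, $(y',z')$ in its graph. A continuous map $T:K\to L$ is *strongly monotone* if $(T(y)-T(x))(y-x)\ge\|y-x\|^2e$ on $K\times K$ for some $e>0$. It is a *strongly convex gradient* if there are $f:K\to Y$ and $e>0$ with
$$f(y)-f(x)-T(x)(y-x)\ge\|y-x\|^2e\qquad(x,y\in K).$$

Strongly convex gradients are strongly monotone. On a segment the converse holds, by integration.

Section 2 first treats well-posedness in the generalized sense: a sufficient condition, its necessity from the critical dimension on, and counterexamples in all smaller dimensions. It ends with the case of unique solutions.

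## 2 Main results

Let $\mathcal A$ be the $(n+m)$-dimensional space of affine maps
$$w:L\to X^*,\qquad w(z)=\xi z-p\quad(\xi\in Y^*,\ p\in X^*).$$
We call $\xi$ the *slope* of $w$.

**Definition 2.1** The map $Q$ is *admissible* if $\mathrm M(T,K)$ is well-posed in the generalized sense for every polytope $K$ and every strongly convex gradient $T$ on $K$. A *veto* for $Q$ is a nonzero $w\in\mathcal A$, with slope in $C^*$, such that
$$Q(z)d<0\ \Longrightarrow\ w(z)d<0\qquad(z\in L,\ d\in X).$$

A veto is sufficient in every dimension, and for a much larger class of problems. The proof combines a standard fixed point argument (cf. [11]) with the limit argument of [4, Theorem 2.6].

**Theorem 2.2** *Suppose that $Q$ has a veto and that*

(i) *$A$ is nonempty, compact and convex, and $K$ is lower semicontinuous with closed graph and convex values;*

(ii) *each $T(\cdot,\gamma)$ is monotone;*

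(iii) *$T$ is upper semicontinuous with compact values (weak problem), or lower semicontinuous (strong problem).*

*Then* (MQVIP) *is well-posed in the generalized sense at every $\gamma_0$. In particular, $Q$ is admissible.*

*Proof* Let $w$ be a veto, and put $F_0(x)=\overline{\operatorname{conv}}\,w(T(x,\gamma_0))$. Let $F=F_0$ in the weak case. In the strong case let $F$ be a continuous selection of $F_0$, given by Michael's theorem [12]. Apply Kakutani's theorem on $A\times\operatorname{conv}F(A)$ to
$$(x,x^*)\mapsto\Big(\operatorname*{argmin}_{K(x,\gamma_0)}x^*\Big)\times F(x).$$
We get $x\in K(x,\gamma_0)$ and $x^*\in F_0(x)$ with $x^*(y-x)\ge0$ for all $y\in K(x,\gamma_0)$. For such $y$ and all $z\in T(y,\gamma_0)$, monotonicity gives $w(z)(y-x)\ge x^*(y-x)\ge0$. Thus $x$ is a solution.

An approximating sequence has a subsequence $x_r\to\bar x\in K(\bar x,\gamma_0)$. Given $y\in K(\bar x,\gamma_0)$, choose $y_r\in K(x_r,\gamma_r)$ tending to $y$. In the weak case, the operators $z_r\in T(y_r,\gamma_r)$ supplied by Definition 1.1 have a cluster point $z\in T(y,\gamma_0)$. In the strong case, every $z\in T(y,\gamma_0)$ is a limit of operators $z_r\in T(y_r,\gamma_r)$. Since $Y\setminus(-\operatorname{int}C)$ is closed, $Q(z)(y-\bar x)\not<0$. □

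The converse needs three lemmas. For $z\in U$ define
$$
\begin{aligned}
S(z)&=\{w\in\mathcal A:w(z)=0\},\\
E(z)&=\{w\in\mathcal A:w(z)=\alpha Q(z)\text{ for some }\alpha\in Y^*\},\\
G(z)&=\{\xi(\,\cdot-z)+\alpha Q(z):\xi,\alpha\in C^*\}.
\end{aligned}
$$
Then $S(z),G(z)\subset E(z)$, $\dim S(z)=m$ and $\dim E(z)\le2m$. Since $z\in U$, we have $\alpha Q(z)\ne0$ for $\alpha\in C^*\setminus\{0\}$. Hence $G(z)$ is a nonzero closed convex pointed cone.

For a tuple $(z_1,\dots,z_k)$ we abbreviate $Q(z_i),S(z_i),E(z_i),G(z_i)$ to $Q_i,S_i,E_i,G_i$, and put $S=S_1+\dots+S_k$.

**Lemma 2.3** *Let $n\ge\max\{3,m(m+1)\}$, and suppose that $Q$ has no veto. Then there are $z_1,\dots,z_k\in U$, $k\ge2$, with $\bigcap_iG_i=\{0\}$, such that*
$$E_i\oplus\bigoplus_{l\ne i}S_l\quad\text{is a direct sum for every }i,\tag{2.1}$$
*and one of the following holds.*

(A) *$(E_i+E_j)\cap S=S_i+S_j$ for all $i\ne j$.*

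(B) *$k=m+1\ge3$, and there are $w_j\in\bigcap_{i\ne j}G_i$ with two properties. For each $i$, the functionals $w_j(z_i)$, $j\ne i$, are linearly independent. Moreover,*
$$\sum_{j=1}^k\theta_jw_j(z)=\sum_{l=1}^k\omega_l(z-z_l)\qquad(z\in L)\tag{2.2}$$
*for some $\theta_j\in\mathbb R$ and $\omega_l\in Y^*$, all of which are nonzero.*

*Proof* *Step 1: a minimal family.* The set $U$ is nonempty, since otherwise a veto exists trivially.

Any nonzero $w\in\bigcap_{z\in U}G(z)$ would be a veto. Indeed, if $Q(z)d<0$, then $w(z')d\le0$ for all $z'$ near $z$. Equality at $z$ would force $w(z)=0$, and so $w$ would have nonzero slope. The nonconstant affine function $z'\mapsto w(z')d$ would then have a local maximum, which is impossible.

By compactness of the unit sphere of $\mathcal A$, finitely many cones $G(z)$ have intersection $\{0\}$. Let $k\ge2$ be the least possible number, and call the corresponding tuples in $U^k$ *critical*.

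Critical tuples form an open set. To see this, let $z_i^r\to z_i\in U$, and let $w^r\in\bigcap_iG(z^r_i)$ be unit vectors. Write $w^r(z_i^r)=\alpha_i^rQ(z_i^r)$ with $\alpha_i^r\in C^*$. Evaluation at a vector $d$ with $Q_id<0$ shows that $\alpha_i^r$ is bounded. Hence any cluster point of $w^r$ lies in every $G_i$.

For a critical tuple choose $0\ne w_j\in\bigcap_{i\ne j}G_i$. Any $k-1$ of these vectors are independent. Otherwise
$$w:=\sum_{j\in I}c_jw_j=\sum_{j\in J}c_jw_j,$$
where $c_j>0$, $I\ne\emptyset$, $I\cap J=\emptyset$, and some index $i_0$ is outside $I\cup J$. Each index is missing from $I$ or from $J$, so $w\in\bigcap_iG_i=\{0\}$. This contradicts the pointedness of $G_{i_0}$.

Put $V=\operatorname{span}\{w_1,\dots,w_k\}$ and $V_i=\operatorname{span}\{w_j:j\ne i\}$. For $i\ne j$ we have
$$V_i\subset E_i,\quad \dim V_i=k-1,\quad V\subset E_i+E_j,\quad\dim(E_i+E_j)\le4m-k+2.\tag{2.3}$$

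*Step 2: general position.* The map $z\mapsto S(z)$ is a chart of the Grassmannian of $m$-planes in $\mathcal A$. So almost every $S(z)$ meets a given subspace of dimension at most $n$ trivially. By Fubini's theorem, almost every critical tuple satisfies the following condition. (The exceptional sets here and below are Borel.)

(GP) If $I,J$ are disjoint and $\dim\sum_{i\in I}E_i+m|J|\le n+m$, then $\big(\sum_{i\in I}E_i\big)\oplus\bigoplus_{l\in J}S_l$ is direct.

Take such a tuple. If $k\ge m+2$, then $\dim(E_2+E_3)\le3m\le n$, so $V\cap S_1=\{0\}$. This gives $k-1+m\le\dim E_1\le2m$, a contradiction. Thus $k\le m+1$. Now (2.1) follows from $2m+m(k-1)\le n+m$.

If $k=2$, then (A) is trivial. For $k\ge3$, (A) follows from (GP) whenever
$$4m+(k-2)(m-1)\le n+m.$$
This holds if $3\le k\le m$, because the left side is then at most $m^2+m+2$. It also holds if $m=2$, $k=3$ and $n\ge7$.

*Step 3: the case $k=m+1\ge3$.* It suffices to find a critical tuple satisfying (GP), and vectors $w_j$, such that

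(P1) $V_i\cap S_i=\{0\}$ for all $i$;

(P2) $V\cap\sum_{i\ne l}S_i=\{0\}$ for all $l$.

Indeed, (P1) gives the independence required in (B), and $E_i=V_i\oplus S_i$. Together with (2.1), it gives $V_i\cap S=\{0\}$. If $V\cap S=\{0\}$, then (A) holds. Otherwise a nonzero element of $V\cap S$ gives (2.2). Here $\theta_j\ne0$ because $V_j\cap S=\{0\}$, and $\omega_l\ne0$ by (P2).

Let $m\ge3$. Then $\dim(E_i+E_j)\le3m+1\le n$, so (P1) follows from (GP) and (2.3). Suppose that $g\in V\cap S$ has zero component in $S_l$ and nonzero component in $S_{l'}$. Choose two further indices $i,j$, and apply (GP) to $I=\{i,j\}$ and the complement $J$ of $\{i,j,l\}$. This is allowed, as $3m+1+m(m-2)\le n+m$. Since $g\in E_i+E_j$, we get a contradiction. This proves (P2).

*Step 4: the remaining case $m=2$, $n=6$, $k=3$.* Now $\dim\mathcal A=8$ and $\dim L=12$. By minimality of $k$, $\dim(E(a)+E(b))\le7$ for all $a,b\in U$. We claim that almost every $(z,a,b,c)\in U^4$ has this property:

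(∗) If $u\in E(a)$, $u'\in E(b)$, $u''\in E(c)$ have the same value at $z$, then $u=u'=u''$.

If $u,u',u''$ are not collinear, their differences span $S(z)$. Up to scaling, noncollinear triples form a manifold of dimension at most $11$. For fixed $a,b,c$, the planes obtained in this way therefore form a null set.

If they are collinear and not all equal, one of them, say $u$, differs from both others. Then
$$0\ne u-u'\in S(z)\cap W,\qquad W=(E(a)+E(b))\cap(E(a)+E(c)).$$
For almost every $c$ we have $S(c)\not\subset E(a)+E(b)$, and then $\dim W\le6$. So this case also occurs only on a null set, and (∗) is proved.

Take disjoint open sets $O_1,O_2,O_3$ whose product consists of critical triples. Choose ten points in each, so that all $1000$ resulting triples satisfy (GP) and any four distinct chosen points satisfy (∗). For chosen points $a,b$ in different sets, fix $0\ne w_{ab}=w_{ba}\in G(a)\cap G(b)$. For the triple $(a,b,c)$ use $(w_1,w_2,w_3)=(w_{bc},w_{ac},w_{ab})$.

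If (P1) fails for $i=1$, the functionals $w_{ab}(a)$ and $w_{ac}(a)$ are proportional. They are nonzero by (2.1). If this happened for the same $a,b$ and two points $c,c'$, then (∗), after rescaling, would make $w_{ab}$ and $w_{ac}$ proportional. This contradicts Step 1. Hence (P1) fails for at most $3\cdot100$ triples.

Suppose next that (P1) holds and $0\ne g\in V\cap(S_1+S_2)$. Write $a\to b$ if $E(a)\subset E(b)+S(a)$. Since $V=V_1+\mathbb Rg=V_2+\mathbb Rg$, we have $a\to b$ and $b\to a$.

Suppose also that $a\to b'$ for another chosen $b'\in O_2$. Then $w_2\in E(a)\cap E(c)$ agrees at $a$ with elements of $E(b)$ and $E(b')$. By (∗), $w_2\in E_2$. Thus $V\subset E_2$, and $g\in S_2$ by (2.1). Similarly, $b\to a'$ for another chosen $a'\in O_1$ gives $g\in S_1$. These conclusions cannot both hold. So one of $a,b$ has the other as its only successor in the relevant set, which leaves at most $20$ pairs $(a,b)$.

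Hence at most $3\cdot200$ triples satisfy (P1) but not (P2). As $300+600<1000$, some triple satisfies both. □

The next lemma turns this information into a finite configuration in $X$. By duality, (2.1) implies that, for every $i$,
$$\ker Q_i\to Y^{k-1},\quad d\mapsto\big((z_i-z_l)d\big)_{l\ne i},\quad\text{is onto.}\tag{2.4}$$

**Lemma 2.4** *After renumbering the tuple of Lemma 2.3, there are $y_j\in X$, $b_j\in C$ and $\lambda_j>0$, for $j<k$, such that, with $b_k=0$,*
$$(z_j-z_l)y_j>b_j-b_l\quad(l\ne j),\qquad Q_jy_j<0,\qquad Q_k\sum_{j<k}\lambda_jy_j>0.\tag{2.5}$$

*Proof* Assume (A), and take $b_j=0$ and $\lambda_j=1$. If (2.5) has no solution, separation gives $\omega_{jl},\alpha_i\in C^*$, not all zero, with
$$\sum_{l\ne j}\omega_{jl}(z_j-z_l)-\alpha_jQ_j+\alpha_kQ_k=0\qquad(j<k).$$
Hence $u_j=\alpha_kQ_k+\sum_{l\ne j}\omega_{jl}(\,\cdot-z_l)$ belongs to $G_j$. The constant map $\alpha_kQ_k$ belongs to $E_k$. So (A) gives $\omega_{jl}=0$ for $l\ne k$, and therefore $u_j\in G_k$.

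For distinct $i,j<k$ we now have $u_i-u_j\in S_k\cap(E_i+E_j)=\{0\}$. Thus the $u_j$ coincide and lie in all the cones, so they are zero. Then all multipliers vanish, a contradiction.

Assume (B). Choose $e>0$ with $\omega_l(e)\ne0$ for all $l$. There are $i\ne l$ with $\theta_i\omega_l(e)>0$. Otherwise, as $k\ge3$, all $\theta_i$ would have one sign and all $\omega_l(e)$ the opposite sign. Evaluating the slopes in (2.2) at $e$ rules this out. Renumber so that $\theta_1\omega_2(e)>0$.

By (2.4), choose $d_j\in\ker Q_j$, $j<k$, with
$$(z_1-z_2)d_1=e,\qquad (z_j-z_1)d_j=\operatorname{sign}(\theta_j\omega_1(e))\,e\quad(1<j<k),$$
and with all other vectors $(z_j-z_l)d_j$ equal to zero. Then $w_i(z_j)d_j=0$ for $i\ne j$, and (2.2) gives $w_j(z_j)d_j>0$. Since $z_jd_j=z_kd_j$, the matrix $(w_i(z_k)d_j)_{i,j<k}$ is diagonal with positive diagonal entries.

Write $w_i(z_k)=\beta_iQ_k$ with $\beta_i\in C^*$, $i<k$. The $\beta_i$ form a basis of $Y^*$. Hence the positive numbers $t_j=\beta_j(e)/(w_j(z_k)d_j)$ satisfy $Q_k\sum_jt_jd_j=e$.

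Choose $v\in\ker Q_1$ with $(z_1-z_l)v=e$ for all $l\ne1$. For $M>0$ put
$$(y_1,b_1,\lambda_1)=(Md_1+v,\ e,\ t_1/M),\qquad (y_j,b_j,\lambda_j)=(d_j,0,t_j)\quad(1<j<k).$$
The first two relations in (2.5) hold in their nonstrict form, and the third holds for large $M$. By (2.4) there are $v_j$ with $Q_jv_j<0$ and $(z_j-z_l)v_j>0$ for all $l\ne j$. Adding a small positive multiple of $v_j$ to $y_j$ gives (2.5). □

It remains to pass from this configuration to a polytope in which every point is excluded.

**Lemma 2.5** *If* (2.4) *and* (2.5) *hold, then $Q$ is not admissible.*

*Proof* Put $y_k=0$ and $X_0=\{x:z_1x=\dots=z_kx\}$. By (2.4), $X_0$ has codimension $m(k-1)$, and $Q_k(X_0)=Q_k(X)$. As (2.5) is an open condition, we may assume that $y_1,\dots,y_{k-1}$ are independent modulo $X_0$.

Choose a subspace $H\subset X_0$ which $Q_k$ maps bijectively onto $Q_k(X)$. Let $\pi:X\to H$ be the projection with $Q_k\pi=Q_k$. Fix an inner product on $X$, with norm $|\cdot|$. The vector $h_0=-\sum_j\lambda_j\pi y_j$ satisfies $Q_kh_0<0$.

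*The polytope.* For each unit vector $u\in H$ there is a pair $(i,d)$ with
$$d\in y_i+H,\qquad Q_id<0,\qquad (u,\pi d)<0.$$
If $(u,\pi y_j)<0$ for some $j<k$, take $(j,y_j)$. Otherwise $(u,h_0)\le0$, and we take $(k,h_0-tu)$ with small $t>0$. By compactness, finitely many pairs serve all $u$, with $(u,\pi d)\le-\delta$ for some $\delta>0$.

Let $B=\{h\in H:|h|\le\rho\}$, with $\rho$ large. For each $h\in B$, one of these pairs satisfies $|h+\pi d|<\rho$. For $|h|\le\rho/2$ any pair will do. For $|h|>\rho/2$, use the pair serving $h/|h|$, for which $|h+\pi d|^2\le|h|^2-2\delta|h|+|\pi d|^2<|h|^2$.

For $y\in y_i+H$ define the open set $D(y)=\{x:Q_i(y-x)<0\}$. We have shown that $B$ is covered by sets $D(y)$ with $|\pi y|<\rho$. Choose finitely many such points $y$, and let $K_0$ be the convex hull of $B$ and these points.

If $x\in K_0\setminus B$, then $|\pi x|<\rho$. For small $t>0$, the point $\pi x+th_0$ lies in $B\subset y_k+H$, and $x\in D(\pi x+th_0)$. Therefore
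$$K_0\subset\bigcup_{y\in Z}D(y)\tag{2.6}$$
for a finite set $Z\subset K_0\cap\bigcup_i(y_i+H)$. Let $K=\operatorname{conv}Z\subset K_0$.

*The operator.* Put $F=H+\operatorname{span}\{y_1,\dots,y_{k-1}\}$. Let $\mu_i$ be the affine function on $F$ which equals $1$ on $y_i+H$ and $0$ on $y_l+H$ for $l\ne i$. Set
$$\ell_i(x)=z_ix-b_i,\qquad\sigma_{il}=\ell_l(y_l)-\ell_i(y_l).$$
Then $\sigma_{il}\in C$, by (2.5) and $b_i\in C$. Since the $z_i$ agree on $H$, there is an affine map $\ell:F\to Y$ equal to $\ell_l$ on each $y_l+H$. On $F$ we have $\ell_i=\ell-\sum_l\mu_l\sigma_{il}$. For $\epsilon>0$ and a fixed $e>0$, define
$$f(x)=\ell(x)+\frac1{2\epsilon}\sum_{i\ne l}\big[(\epsilon\mu_i(x)-\mu_l(x))^+\big]^2\sigma_{il}+\epsilon|x|^2e.$$
This map is continuously differentiable and strongly $C$-convex. On $y_j+H$,
$$f'(x)=\ell'+\sum_{l\ne j}(\epsilon\mu_j'-\mu_l')\sigma_{jl}+2\epsilon(x,\cdot)e,$$
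which tends to $z_j|_F$ as $\epsilon\to0$.

Let $P$ be a projection of $X$ onto $F$, and put
$$T(x)=f'(x)P+\sum_i\mu_i(x)z_i(I-P).$$
Then $T$ is a strongly convex gradient on $K$, and $T(y)\to z_j$ for $y\in Z\cap(y_j+H)$. By (2.6), compactness of $K$ and continuity of $Q$, every point of $K$ is excluded by a point of $Z$ once $\epsilon$ is small. □

**Theorem 2.6** *Let $n\ge\max\{3,m(m+1)\}$. The following are equivalent:*

(i) *$Q$ is admissible;*

(ii) *$Q$ has a veto;*

(iii) *every weak or strong problem* (MQVIP) *satisfying conditions* (i)–(iii) *of Theorem 2.2 is well-posed in the generalized sense at every parameter.*

*Proof* Lemmas 2.3–2.5 give (i)⇒(ii), and Theorem 2.2 gives (ii)⇒(iii). Statement (i) is a special case of (iii). □

The next two examples show that (i)⇒(ii) fails in every smaller dimension $n\ge2$. We use the fact that a veto $w$ lies in $E(z)$ for each $z\in U$. Indeed, if $Q(z)d<0$, then $w(z)$ is negative on $d+\ker Q(z)$, so it vanishes on $\ker Q(z)$.

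**Example 2.7** Let $X=\mathbb R^2$, with $m$ arbitrary. Fix $\xi\in C^*\setminus\{0\}$ and $e>0$. Write $\xi z=(a_1,a_2)$, and define
$$Q(z)d=(a_1^+a_2^-d_1+a_1^-a_2^+d_2)\,e.$$
Then $U$ is the union of $U_1=\{a_1>0>a_2\}$ and $U_2=\{a_2>0>a_1\}$. The second coordinate of a veto would vanish on $U_1$, and the first on $U_2$. Both are affine, so there is no veto.

Let $T$ be continuous and monotone on a compact convex set $K$. If $T^{-1}(U_2)$ is empty, a minimizer of the first coordinate on $K$ is a solution. The case of empty $T^{-1}(U_1)$ is symmetric.

Otherwise, let $y$ minimize the first coordinate on the closure of $T^{-1}(U_1)$, and let $y'$ minimize the second on the closure of $T^{-1}(U_2)$. Every $x\in K$ with $x_1\le y_1$ and $x_2\le y_2'$ is a solution. If neither $y$ nor $y'$ were a solution, we would have $y_1<y_1'$ and $y_2>y_2'$. Nearby points $v\in T^{-1}(U_1)$ and $v'\in T^{-1}(U_2)$ would then satisfy $\xi(T(v)-T(v'))(v-v')<0$, contrary to monotonicity. Thus $Q$ is admissible.

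**Example 2.8** Let $3\le n<m(m+1)$, and put $k=\min\{n,m+1\}\ge3$.

*Construction.* The space
$$\widetilde X=\Big\{(x_1,\dots,x_k,t)\in Y^k\times\mathbb R^{k-2}:\sum_ix_i=0\Big\}$$
has dimension $m(k-1)+k-2\ge n$. Let $z_i:\widetilde X\to Y$ be the projection onto $x_i$, and let $\tau_1,\dots,\tau_{k-2}$ be the coordinates of $t$. Fix $\xi\in\operatorname{int}C^*$ and $\kappa$ with $\|c\|\le\kappa\,\xi(c)$ on $C$. Put
$$g=\xi(z_1-z_2),\qquad N=\operatorname{span}\{\tau_1,\dots,\tau_{k-2},g\},\qquad p_j=\sum_{a=1}^{k-2}j^a\tau_a+\epsilon j^{k-1}g.$$
By the Vandermonde determinant, $p_1,\dots,p_k$ are the vertices of a full-dimensional simplex $\Delta\subset N$. For the same reason, the hyperplane $\Pi_i=\operatorname{aff}\{p_j:j\ne i\}$ meets $\mathbb Rg$ in exactly one point $q_i=\epsilon c_ig$, where $c_i$ does not depend on $\epsilon$. Fix $\epsilon>0$ with $k\epsilon|c_i|<1$ for all $i$. Choose a simplex $\Delta_i\subset\Pi_i$, with vertices $p_{i1},\dots,p_{i,k-1}$, whose relative interior contains $q_i$ and all $p_j$, $j\ne i$.

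As $k\ge3$, we have $\xi z_i\notin N$. Identify $X$ with a generic $n$-dimensional subspace of $\widetilde X$. Restriction to $X$ is then injective on each $k$-dimensional space $N+\mathbb R\xi z_i$, and the restricted $z_i$ are distinct. We keep the same symbols for the restrictions. Let $U_i\subset L$ be disjoint open balls of a small radius $\delta$ about $z_i$, on which $\xi z\notin N$.

Choose independent $\beta_1,\dots,\beta_{k-1}\in C^*$. Let $J:\mathbb R^{k-1}\to Y$ be a linear right inverse of $(\beta_1,\dots,\beta_{k-1})$ whose range meets $\operatorname{int}C$. Define $Q=0$ outside the balls, and
$$Q(z)d=\operatorname{dist}(z,L\setminus U_i)\,J\big(((\xi z-p_{ia})d)_{a<k}\big)\qquad(z\in U_i).$$
The map $Q$ is continuous. For $z\in U_i$ the functionals $\xi z-p_{ia}$ are independent, so $U=\bigcup_iU_i$. Moreover,
$$z\in U_i,\ \ Q(z)d<0\ \Longrightarrow\ (\xi z-p)d<0\quad\text{for all }p\in\Delta_i.\tag{2.7}$$

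*There is no veto.* Suppose that $w(z)=\xi'z-p$ is one. On $U_i$, the value $w(z)$ is a multiple of $\xi z-q_i$ modulo the subspace $\Pi_i-q_i$. The quotient of $X^*$ by this subspace has dimension at least two. In coordinates of the quotient, the $2\times2$ minors of these two affine maps vanish identically. The coordinates of $\xi z-q_i$ are pairwise nonproportional polynomials of degree one, so unique factorization makes the multiple a constant $c$.

Thus $\xi'=c\xi$, so $c$ does not depend on $i$, and $p\in cq_i+(\Pi_i-q_i)$. If $c\ne0$, then $p/c\in\bigcap_i\Pi_i=\emptyset$. If $c=0$, then $p\in\bigcap_i(\Pi_i-q_i)=\{0\}$, so $w=0$. Both cases are impossible.

*The map $Q$ is admissible for small $\delta$.* Suppose that $\mathrm M(T,K)$ has no solution, where $T$ is a strongly convex gradient with potential $f$. For $p\in\Delta$, let $x(p)$ be the unique minimizer of $\xi f-p$ on $K$. It depends continuously on $p$. The open sets
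$$O_i=\{p\in\Delta:x(p)\text{ is excluded by some }y\text{ with }T(y)\in U_i\}$$
cover $\Delta$. By (2.7) and convexity, $O_i$ misses the facet opposite $p_i$. A subordinate partition of unity therefore defines a continuous self-map of $\Delta$ which sends each face into itself. Such a map is onto, by degree theory. A preimage $p$ of the barycenter lies in every $O_i$.

Let $y_i$ exclude $x=x(p)$, with $z_i'=T(y_i)\in U_i$. Put
$$s_l(v)=f(v)-f(y_l)-z_l'(v-y_l)\in C.$$
Choose $i$ for which $M=\xi s_i(x)$ is largest. Let $d=y_i-x\ne0$, and set
$$r_l=(z_i'-z_l')d=s_l(y_i)+s_i(x)-s_l(x).$$
The choice of $i$, the implication (2.7) and the minimality of $x$ give
$$
\begin{gathered}
\xi r_l\ge0,\qquad\|r_l\|\le\kappa(\xi r_l+2M)\qquad(1\le l\le k),\\
(\xi z_i'-p')d\le0\quad(p'\in\Delta_i),\qquad 0\le M\le(\xi z_i'-p)d.
\end{gathered}\tag{2.8}
$$
These conditions are closed, and positively homogeneous in $(d,M)$. Suppose that they can be met for arbitrarily small $\delta$. Passing to a limit, they can then be met with $z_l'=z_l$, $\|d\|=1$, and some $i$, $M$ and $p\in\Delta$.

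Since $\sum_lz_l=0$, we have
$$\sigma:=\xi z_id=\frac1k\sum_l\xi r_l\ge0,\qquad|gd|=|\xi r_2-\xi r_1|\le k\sigma.$$
Taking $p'=q_i$ in (2.8) gives $\sigma\le k\epsilon|c_i|\sigma$. Hence $\sigma=0$, $gd=0$, and $\xi r_l=0$ for all $l$.

The function $p'\mapsto p'd$ is now nonnegative on $\Delta_i$ and zero at the relative interior point $q_i$. So it vanishes on $\Pi_i+\mathbb Rg=N$. Then (2.8) gives $M=0$ and $r_l=0$ for all $l$. All coordinates of $d$ in $\widetilde X$ vanish, a contradiction.

Theorem 2.6 and the two examples together determine the critical dimension.

**Corollary 2.9** *For $n\ge2$, $m\ge1$ and any closed convex pointed cone $C$ with nonempty interior, every admissible continuous map $Q$ has a veto if and only if*
$$n\ge\max\{3,m(m+1)\}.$$

We turn to well-posedness with uniqueness. An *increasing arc* is a continuous map $z:[0,1]\to L$ for which there are $d\in X$ and $e>0$ with $(z(t)-z(s))d\ge(t-s)e$ whenever $s<t$. Then $T(td)=z(t)$ is a strongly convex gradient on the segment $[0,d]$.

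**Theorem 2.10** *For all $n\ge2$ and $m\ge1$, the following are equivalent:*

(i) *$\mathrm M(T,K)$ is well-posed for every segment $K$ and every strongly convex gradient $T$;*

(ii) *$L\setminus U$ contains no increasing arc, and there are $\xi\in C^*\setminus\{0\}$, $p\in X^*$ and $c:L\to C$ with*
$$Q(z)d=\big((\xi z-p)d\big)\,c(z)\qquad(z\in L,\ d\in X);$$

(iii) *$\mathrm M(T,K)$ is well-posed for every nonempty compact convex $K$ and every continuous strongly monotone $T$.*

*Proof* (i)⇒(ii). An increasing arc in $L\setminus U$ would make every point of a segment a solution, so there is none. For $d\ne0$ consider the open sets
$$P_d=\{z:Q(z)d>0\},\qquad N_d=\{z:Q(z)d<0\}.$$
Their union is dense. Otherwise its complement would contain a short increasing arc with direction $d$, and uniqueness would again fail. Also, there are no $z\in P_d$ and $z'\in N_d$ with $zd<z'd$. Otherwise, for the affine $T$ with $T(0)=z$ and $T(d)=z'$, the two endpoints would exclude all of $[0,d]$.

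Fix $e>0$ and define
$$h_d(u)=\sup\{t:u-te>zd\text{ for some }z\in P_d\}\qquad(u\in Y).$$
This function is nondecreasing, and $h_d(u+te)=h_d(u)+t$. So it is either Lipschitz or a constant $\pm\infty$. By the preceding paragraph and openness, $h_d(zd)$ is positive on $P_d$ and negative on $N_d$. Consequently, $P_d$ is dense in $\{z:h_d(zd)>0\}$, and $N_d$ is dense in $\{z:h_d(zd)<0\}$. In particular, $h_d$ is finite exactly when both $P_d$ and $N_d$ are nonempty.

Let $d,d'$ be independent. We can prescribe $zd$ and $zd'$ freely, and $P_d\cap P_{d'}\subset P_{d+d'}$. Hence
$$h_d(u)>0,\ \ h_{d'}(u')>0\ \Longrightarrow\ h_{d+d'}(u+u')\ge0.\tag{2.9}$$
The same holds with all inequalities reversed.

Every $h_d$ is finite. Otherwise, replacing $d$ by $-d$ if necessary, we have $N_d=\emptyset$. Put $d_s=d'+sd$, with $d'$ independent of $d$. The sets $\{s:P_{d_s}\ne\emptyset\}$ and $\{s:N_{d_s}\ne\emptyset\}$ are open and cover $\mathbb R$. Both are nonempty, since $P_d\ne\emptyset$. So they overlap, and $h_{d_s}$, $h_{d_{s'}}$ are finite for some $s<s'$. But $h_{(s'-s)d}\equiv+\infty$, and (2.9) makes $h_{d_{s'}}$ nonnegative everywhere, a contradiction.

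Translating $u$ and $u'$ along $e$ in (2.9) and in its reverse, we obtain
$$h_{d+d'}(u+u')=h_d(u)+h_{d'}(u')$$
for independent $d,d'$. It follows that $\xi(u)=h_d(u)-h_d(0)$ does not depend on $d$ and is additive. It is also continuous and nondecreasing, and $\xi(e)=1$. Thus $\xi\in C^*\setminus\{0\}$.

The function $p(d)=-h_d(0)$, with $p(0)=0$, is positively homogeneous and additive on independent pairs. Since $n\ge2$, it is linear. Therefore $h_d(zd)=(\xi z-p)d$.

If $d\ne0$ and $(\xi z-p)d\ge0$, then $z$ lies in the closure of $P_d$, so $Q(z)d\in C$. As $C$ is pointed, $Q(z)$ vanishes on $\ker(\xi z-p)$, and the representation follows.

(ii)⇒(iii). Put $F=\xi T-p$. By the Hartman–Stampacchia theorem, there is $x_0\in K$ with $F(x_0)(y-x_0)\ge0$ on $K$. Strong monotonicity gives $F(y)(y-x_0)>0$ for $y\ne x_0$. So $x_0$ is a solution.

Let $x\in K\setminus\{x_0\}$. The restriction of $T$ to the middle third of $[x_0,x]$ is an increasing arc. Hence $T(y)\in U$ for some $y$ there, and so $c(T(y))>0$. Since $y-x$ is a negative multiple of $y-x_0$, this point $y$ excludes $x$.

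(iii)⇒(i) is immediate. □

**Remark 2.11** For $m=1$ and $n\ge3$, Theorem 2.6 says that the admissible maps are exactly the continuous maps $Q(z)=\varphi(z)(tz-p)$ with $\varphi\ge0$, $t\ge0$ and $p\in X^*$. Thus truncating the norm of $z$ is admissible, while truncating its coordinates separately is not.

**Remark 2.12** Example 2.8 uses the potential $f$. If admissibility is tested on all continuous monotone operators, Theorem 2.6 still applies, and Example 2.7 shows that its bound remains sharp for $m=1$. We do not determine the critical dimension for that larger class when $m\ge2$.
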